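# A Short Proof of the Central Limit Theorem under Spatial Functional Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the central limit theorem of Wu, Jiang and Xu (2025) for nonstationary spatial processes. The theorem concerns functions of independent innovations on a uniformly separated lattice in $\mathbb R^d$. It assumes uniformly bounded moments of some order $p>2$, a variance that grows at least linearly in the sample size, and an $L^2$-functional dependence coefficient $\Delta_2(s)=O(s^{-\kappa})$ with $\kappa>d/2$. We cut space into cubes along a shifted grid and condition each variable on the innovations in a ball that fits inside its own cube. The cube sums are then independent, and Lyapunov's theorem applies. No limit theorem for dependent variables is used. The proof also works when the decay condition is relaxed to $\sum_k 2^{kd/2}\Delta_2(2^k)<\infty$, and an example shows that $\kappa=d/2$ is not sufficient.

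**Key words:** spatial functional dependence, central limit theorem, unevenly spaced lattice, shifted grid

**JEL:** C10, C21

## 1. Introduction

Inference in nonlinear spatial econometric models rests on central limit theorems (CLTs) for heterogeneous variables observed at irregular locations. Jenish and Prucha (2009, 2012) provide such theorems under mixing and near-epoch dependence. Another approach measures how much a variable changes when some of its innovations are resampled. This notion, functional dependence (FD), is due to Wu (2005), and El Machkouri, Volný and Wu (2013) develop it for stationary random fields. Wu, Jiang and Xu (2025), henceforth WJX, extend it to nonstationary arrays on unevenly spaced lattices in $\mathbb R^d$. Their CLT (Theorem 3.5 there) allows the $L^2$-FD coefficient to decay like $s^{-\kappa}$ for any $\kappa>d/2$.

However, their proof is long. It introduces a second dependence coefficient, approximates the field by an $m$-dependent one, applies a CLT for mixing fields, and removes the approximation by extracting nested subsequences. The shorter arguments available for stationary fields, such as that of El Machkouri et al. (2013), still quote a CLT for $m$-dependent fields at the decisive step.

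We prove the WJX theorem, with no additional assumption, by passing directly to independent summands. The proof has three parts: (1) a count of nonzero covariances at each dyadic scale, (2) an average over the translates of a grid, and (3) Lyapunov's theorem. It has one tuning parameter, the side length of the grid, which we take to be the logarithm of the sample size. We use no result of WJX.

The tools themselves are classical. Reduction to independent blocks goes back to Bernstein (1927). The expansion of a variable along growing balls appears in Giraudo (2017) and in WJX. Shifted grids are standard in geometric algorithms (Hochbaum and Maass, 1985; Arora, 1998). Our contribution is to truncate the expansion at a different radius for each unit, as large as its cube allows, and to choose one grid that serves all scales at once. To our knowledge, this proof has not been given before.

Section 2 fixes the setting, and Section 3 states the CLT. Section 4 gives an example at the critical decay rate. Section 5 compares our proof with earlier ones, and Section 6 offers closing remarks. The complete proofs are in Appendices A and B.

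**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. A finite set $A$ has $|A|$ elements. A *cube of side $r$* is a set $x+[0,r)^d$, and $B(i,r)\equiv\{x\in\mathbb R^d:\|x-i\|_\infty<r\}$ is the open ball around $i$.

## 2. The Spatial Functional Dependence Coefficient

We adopt the setting of WJX. The units form a finite or countable set $D_n\subset\mathbb R^d$, with distance $d_{ij}\equiv\|i-j\|_\infty$.

**Assumption 1.** *Distinct points of $D_n$ are at distance at least $1$.*

Under Assumption 1, a cube of side $1$ holds at most one unit. Hence

$$|D_n\cap Q|\le r^d\quad\text{for every cube }Q\text{ of integer side }r. \tag{2.1}$$

For each $n$, let $\epsilon_n=(\epsilon_{j,n})_{j\in D_n}$ be a family of independent random vectors, called innovations. Let $Y_{i,n}=g_{i,n}(\epsilon_n)$, where $g_{i,n}$ is measurable. For $I\subset D_n$, we obtain $Y_{i,n,I}$ from $Y_{i,n}$ by replacing the innovations indexed by $I$ with independent copies.

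**Definition 2.1** (WJX). *The $L^2$-FD coefficient at distance $s\ge0$ is*

$$\Delta_2(s)\equiv\sup_n\sup_{i\in D_n}\big\|Y_{i,n}-Y_{i,n,\{j:\,d_{ij}\ge s\}}\big\|_{L^2}.$$

We need only one property of this coefficient. Suppose that $Y_{i,n}$ is square integrable, and put $\mathcal F_{i,n}(s)\equiv\sigma(\epsilon_{j,n}:d_{ij}<s)$ and $I=\{j:d_{ij}\ge s\}$. Given $\mathcal F_{i,n}(s)$, the variables $Y_{i,n}$ and $Y_{i,n,I}$ are independent and identically distributed. The mean square of their difference is therefore twice the expected conditional variance, so

$$\big\|Y_{i,n}-\mathbb E(Y_{i,n}\mid\mathcal F_{i,n}(s))\big\|_{L^2}=2^{-1/2}\|Y_{i,n}-Y_{i,n,I}\|_{L^2}\le\Delta_2(s). \tag{2.2}$$

## 3. The Central Limit Theorem

Let $T_n\subset D_n$ be finite sets of any shape with $|T_n|\to\infty$, and put $S_n\equiv\sum_{i\in T_n}Y_{i,n}$.

**Theorem 3.1.** *Let Assumption 1 hold, let the $Y_{i,n}$ be real-valued, and write $\sigma_n^2\equiv\operatorname{Var}(S_n)$. Suppose that*

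*(i) $\sup_n\sup_{i\in D_n}\|Y_{i,n}\|_{L^p}<\infty$ for some $p>2$;*

*(ii) $\liminf_{n\to\infty}\sigma_n^2/|T_n|>0$;*

*(iii) $\sum_{k=0}^\infty 2^{kd/2}\Delta_2(2^k)<\infty$.*

*Then*

$$\frac{S_n-\mathbb ES_n}{\sigma_n}\xrightarrow{d}N(0,1).$$

Conditions (i) and (ii) are those of WJX. In place of (iii), they assume $\Delta_2(s)=O(s^{-\kappa})$ for some $\kappa>d/2$. In that case the terms in (iii), which are finite by (i), are $O(2^{-k(\kappa-d/2)})$. Thus Theorem 3.1 contains their Theorem 3.5. It also covers the slightly slower rate $\Delta_2(s)=O(s^{-d/2}(\log s)^{-\beta})$ with $\beta>1$.

The idea of the proof is as follows. We expand each $Y_{i,n}$ into layers, where layer $k$ depends only on the innovations in $B(i,2^k)$. We then lay a grid of large cubes over $\mathbb R^d$ and discard every layer whose ball crosses the grid. What remains is independent from cube to cube. The high layers are negligible by (iii). The low layers are discarded only for units near the grid, and a suitable shift of the grid makes such units rare.

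The multivariate CLT of WJX (Corollary 3.1 there) follows as well.

**Corollary 3.1.** *Let Assumption 1 hold, and let the $Y_{i,n}$ be random vectors of a fixed dimension $q$ that satisfy (i) and (iii). If the smallest eigenvalue of $\Sigma_n\equiv\operatorname{Var}(S_n)$ satisfies $\liminf_n\lambda_{\min}(\Sigma_n)/|T_n|>0$, then $\Sigma_n^{-1/2}(S_n-\mathbb ES_n)\xrightarrow{d}N(0,I_q)$.*

## 4. An Example at the Critical Rate

A single common shock shows that (iii) cannot be replaced by $\Delta_2(s)=O(s^{-d/2})$. Let $D_n=T_n=\{0,\dots,n-1\}^d$, let the innovations be independent symmetric signs, and set

$$Y_{i,n}=n^{-d/2}\epsilon_{0,n}.$$

Then $|Y_{i,n}|\le1$ and $\sigma_n^2=|T_n|$, so (i) and (ii) hold. Resampling the innovations at distance at least $s$ from $i$ affects $Y_{i,n}$ only if $d_{i0}\ge s$, which forces $n>s$. Hence $\Delta_2(s)\le\sqrt2\,s^{-d/2}$ for all $s>0$. Nevertheless, $S_n/\sigma_n=\epsilon_{0,n}$ is a symmetric sign for every $n$.

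## 5. Comparison with Earlier Proofs

We first compare our argument with Appendices A–C of WJX.

1. WJX define a second-type FD coefficient, relate it to $\Delta_2$, and prove a moment inequality in terms of it. We keep only the one-scale, second-moment core of that inequality, Lemma A.1 below, and prove it by counting covariances.

2. WJX estimate the FD coefficient of their approximation error anew. Our error consists of discarded layers, so Lemma A.1 applies to it directly.

3. WJX obtain normality from the mixing CLT of Jenish and Prucha (2009). Our cube sums are exactly independent, so Lyapunov's theorem suffices.

4. WJX handle a double limit through an approximation theorem and a diagonal subsequence. We make one approximation for each $n$ and take one limit.

Other proofs for functions of independent innovations also rely on a limit theorem for dependent variables. For stationary fields on $\mathbb Z^d$, El Machkouri et al. (2013) let the range of an $m$-dependent approximation grow slowly, as we do with the side of the grid, and then apply Heinrich (1988). Giraudo (2017) combines a layer expansion with the normal approximation of Chen and Shao (2004), which is proved by Stein's method. Lemma A.2 below, a short averaging argument, removes the need for such results. For network data, Jiang, Wang, Wu and Xu (2025) apply a martingale CLT under different hypotheses, involving first- and second-order dependence measures in $L^p$ with $p>2$.

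The closest arguments with independent blocks treat regular domains. Wang and Woodroofe (2012, Theorem 2) use Bernstein blocks for stationary $m_n$-dependent arrays summed over cubes. Bonnerjee and Karmakar (2026) decouple blocks by resampling outside innovations, in order to obtain strong approximations of rectangular sums. In our setting, $T_n$ may lie entirely along the faces of a given grid, which is why the grid must be shifted.

## 6. Conclusion

For functions of independent innovations, the spatial CLT of WJX reduces to Lyapunov's theorem through two elementary lemmas, under a slightly weaker decay condition. Two questions are left open. (1) Section 4 shows that the exponent $d/2$ is critical, but we do not determine the weakest admissible logarithmic correction. (2) Independence of the innovations is essential to our argument, so near-epoch dependence on a mixing field would require a further idea.

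# Appendices

## A. Two Lemmas on Layers and Grids

In this appendix and in the proof of Theorem 3.1, Assumption 1 and conditions (i) and (iii) are in force. Centering preserves these conditions, so we assume $\mathbb EY_{i,n}=0$. Put $M\equiv\sup_{n,i}\|Y_{i,n}\|_{L^p}$ and $N\equiv|T_n|$. We drop the index $n$ where no confusion can arise.

Set $Y_i^{(-1)}\equiv0$. For $k\ge0$, define

$$Y_i^{(k)}\equiv\mathbb E\big(Y_i\mid\mathcal F_i(2^k)\big),\qquad V_{i,k}\equiv Y_i^{(k)}-Y_i^{(k-1)}.$$

By (2.2) and (iii), $Y_i=\sum_{k\ge0}V_{i,k}$ in $L^2$. Let $v_0\equiv M$, let $v_k\equiv\Delta_2(2^{k-1})$ for $k\ge1$, and put

$$a_k\equiv2^{(k+2)d/2}v_k.$$

These constants do not depend on $n$, and $\sum_ka_k<\infty$ by (iii).

**Lemma A.1.** *For every $k\ge0$ and every $A\subset T$,*

$$\Big\|\sum_{i\in A}V_{i,k}\Big\|_{L^2}\le a_k|A|^{1/2}.$$

**Proof.** Since $V_{i,k}=\mathbb E(Y_i-Y_i^{(k-1)}\mid\mathcal F_i(2^k))$, Jensen's inequality and (2.2) give $\|V_{i,k}\|_{L^2}\le v_k$. Moreover, $V_{i,k}$ has mean zero and depends only on the innovations in $B(i,2^k)$. Thus $\mathbb E(V_{i,k}V_{j,k})=0$ whenever $d_{ij}\ge2^{k+1}$. For fixed $i$, the other indices $j$ lie in a cube of side $2^{k+2}$, so by (2.1) there are at most $2^{(k+2)d}$ of them. The expansion of $\mathbb E(\sum_{i\in A}V_{i,k})^2$ therefore has at most $2^{(k+2)d}|A|$ nonzero terms, each at most $v_k^2$. ∎

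For a positive integer $\ell$, define

$$\rho(\ell)\equiv\sum_{k\ge0}a_k\min\{1,\,2^{k+1}d/\ell\}^{1/2}.$$

By dominated convergence, $\rho(\ell)\to0$ as $\ell\to\infty$.

**Lemma A.2.** *For every positive integer $\ell$, there is a nonrandom partition of $\mathbb R^d$ into cubes of side $\ell$ such that*

$$\sum_{k\ge0}a_k|A_k|^{1/2}\le\rho(\ell)N^{1/2}, \tag{A.1}$$

*where $A_k$ is the set of $i\in T$ for which $B(i,2^k)$ is not contained in the cube of $i$.*

**Proof.** Let $U$ be uniform on $[0,\ell)^d$, and consider the cubes $U+\ell z+[0,\ell)^d$, $z\in\mathbb Z^d$. The position of a fixed $i$ within its cube is uniform on $[0,\ell)^d$. We have $i\in A_k$ only if one of the $d$ coordinates of this position is within $2^k$ of $0$ or $\ell$. Hence

$$\mathbb E_U|A_k|\le N\min\{1,\,2^{k+1}d/\ell\}.$$

Since $\mathbb E_U(|A_k|^{1/2})\le(\mathbb E_U|A_k|)^{1/2}$, inequality (A.1) holds on average over $U$. It therefore holds for some value of $U$. ∎

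## B. Proofs for Section 3

We use Lyapunov's theorem in the following form (Billingsley, 1995, Theorem 27.3). For each $n$, let $Z_{n,1},\dots,Z_{n,m_n}$ be independent with mean zero, and let their sum have variance $\tau_n^2>0$. If $\tau_n^{-p}\sum_m\mathbb E|Z_{n,m}|^p\to0$ for some $p>2$, then $\tau_n^{-1}\sum_mZ_{n,m}\xrightarrow{d}N(0,1)$.

**Proof of Theorem 3.1.** Take $\ell=\lceil\log(N+1)\rceil$ and the partition given by Lemma A.2.

**Step 1. Approximation by an independent sum.** For $i\in T$, keep only the layers that fit inside the cube of $i$:

$$\widehat Y_i\equiv\sum_{k:\,i\notin A_k}V_{i,k}.$$

The indices $k$ in this sum form a finite, possibly empty, initial segment of $\{0,1,\dots\}$. So $\widehat Y_i$ is either $0$ or $Y_i^{(k)}$ for the largest such $k$. In both cases, $\widehat Y_i$ has mean zero, satisfies $\|\widehat Y_i\|_{L^p}\le M$, and depends only on the innovations in the cube of $i$. The sums

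$$Z_Q\equiv\sum_{i\in T\cap Q}\widehat Y_i,$$

indexed by the cubes $Q$ that meet $T$, are therefore independent with mean zero. Put $\widehat S_n\equiv\sum_QZ_Q$. By Lemmas A.1 and A.2,

$$\|S_n-\widehat S_n\|_{L^2}=\Big\|\sum_{k\ge0}\sum_{i\in A_k}V_{i,k}\Big\|_{L^2}\le\sum_{k\ge0}a_k|A_k|^{1/2}\le\rho(\ell)N^{1/2}.$$

Now $\ell\to\infty$, and $N^{1/2}=O(\sigma_n)$ by (ii). Hence

$$\|S_n-\widehat S_n\|_{L^2}/\sigma_n\to0. \tag{B.1}$$

By the triangle inequality, $\tau_n\equiv\|\widehat S_n\|_{L^2}$ then satisfies $\tau_n/\sigma_n\to1$.

**Step 2. Lyapunov's condition.** We have $\|Z_Q\|_{L^p}\le M|T\cap Q|$, and $|T\cap Q|\le\ell^d$ by (2.1). Therefore

$$\frac1{\tau_n^p}\sum_Q\mathbb E|Z_Q|^p\le\frac{M^p\ell^{d(p-1)}N}{\tau_n^p}=O\big((\log N)^{d(p-1)}N^{1-p/2}\big)\to0,$$

because $p>2$. Thus $\widehat S_n/\tau_n\xrightarrow{d}N(0,1)$. Together with (B.1) and $\tau_n/\sigma_n\to1$, Slutsky's theorem gives $S_n/\sigma_n\xrightarrow{d}N(0,1)$. ∎

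**Proof of Corollary 3.1.** Fix a unit vector $t\in\mathbb R^q$. After we discard finitely many $n$, the vectors $c_n\equiv|T_n|^{1/2}\Sigma_n^{-1/2}t$ are well defined and bounded. The real-valued field $\{c_n'Y_{i,n}\}$ then satisfies (i) and (iii), and its sum over $T_n$ has variance exactly $|T_n|$. Theorem 3.1 gives $t'\Sigma_n^{-1/2}(S_n-\mathbb ES_n)\xrightarrow{d}N(0,1)$, and the Cramér–Wold theorem finishes the proof. ∎
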